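# A maximum principle for bilevel dynamic problems without calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems in which both levels are optimal control problems. Ye (1997) derived necessary conditions for them under partial calmness. We remove this hypothesis when the follower's maximized Hamiltonian is smooth up to finitely many junction terms that do not involve the leader's control. Such terms allow box constraints on the follower's control. Every local solution then satisfies a maximum principle of Fritz John type, even if the follower's problem is nonconvex, has infinitely many solutions, or has conjugate points. The multiplier is an operator of Lévy–Khintchine form, and every such operator on the line with jumps in $[-1,1]$ is the unique multiplier of some problem. We also give a normality criterion in the absence of junctions, a simpler principle for $C^{1,1}$ Hamiltonians in the absence of conjugate points, and a pointwise maximum condition for partially calm problems.

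**Key words.** bilevel dynamic problems, maximum principle, value function, partial calmness, conjugate points, Lévy–Khintchine formula

**AMS subject classifications.** 49K15, 91A65, 49J52

## 1. Introduction

A leader and a follower act on a state $x(t)\in\mathbb R^d$ during $I=[0,T]$. The leader announces a control $u\in L^2(I,U)$, and the follower responds by solving

$$
P_2(u)\qquad
\begin{aligned}
&\min\ J_2(u,v)=\int_0^T G(t,x,u,v)\,dt+g(x(T))\\
&\text{s.t. }\ \dot x=\phi(t,x,u,v),\quad x(0)=x_0,\quad v(t)\in W(t)\ \text{ a.e.}
\end{aligned}
$$

Ties are broken in favor of the leader, whose problem is therefore

$$
P_1\qquad \min\ J_1(u,v)=\int_0^T F(t,x,u,v)\,dt+f(x(T))\quad\text{s.t. } (x,v)\text{ solves }P_2(u).
$$

One approach to $P_1$, going back to Chen and Cruz [3], replaces $P_2(u)$ by its maximum principle. Later versions cover stochastic systems [2] and convex control constraints [18]. For a nonconvex follower this replacement can lose the solution, as the static example of Mirrlees [9] shows.

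Ye [15, Theorem 3.3] used instead the constraint $J_2(u,v)\le V(u)$, where $V$ is the value function of $P_2(u)$. This constraint always has an abnormal multiplier, so her theorem assumes that it can be penalized exactly. That assumption is called partial calmness [16]. It can fail even for convex followers [7].

Optimality conditions without partial calmness are known for classes of control problems with a convex lower level; see, for example, [5, 6]. For nonconvex static problems, the calmness requirement has been weakened by adding the follower's first-order [17] or second-order [8] conditions to the value function constraint. There is also a directional first-order approach, based on a single-valued localization of the follower's stationary points [1].

Our main result, Theorem 3.3, is a maximum principle for $P_1$ that needs no calmness, convexity, uniqueness or second-order condition at the solution. It assumes instead that the follower's Hamiltonian has the form (B2) of section 3. To our knowledge, it is the first such principle for a nonconvex dynamic follower. Its multiplier has a drift, a diffusion part carried by the follower's Jacobi fields, and a possibly infinite jump measure on the follower's other optimal responses. Control bounds add nonnegative measures at junction times. Example 1 shows that the drift, the diffusion and the infinite jump measure are all needed.

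Two further theorems apply outside (B2). Theorem 3.4 treats all $C^{1,1}$ Hamiltonians when there is no conjugate point. Theorem 3.2 treats partially calm problems, without the convexity assumption of [15] on the velocity set and without differentiability in $u$. It gives a maximum condition in both controls, where [15] gives stationarity in $u$. For Hamiltonians that are not $C^{1,1}$, such as those of bang-bang followers, we do not remove calmness.

The proof penalizes the value function constraint and lets the penalty grow, an idea used for convex lower levels in [6]. Measures on an opponent's optimal responses come from the theory of adverse and minimax control [14, Chapter X], [10, 13], to which Theorem 3.2 is close. We obtain compactness by weighting these measures with a squared distance, as in the classical proof of the Lévy–Khintchine formula [11].

We assume the following throughout.

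**(A1)** $U\subset\mathbb R^n$ is closed. The multifunction $W$ is measurable, with nonempty compact values in a fixed compact set $W_0\subset\mathbb R^m$.

**(A2)** $\phi,F,G$ are measurable in $t$ and differentiable in $x$. They and their $x$-derivatives are continuous in $(x,u,v)$ and bounded on $I\times B\times U\times W_0$ for every bounded $B$. Moreover $|\phi|\le K(1+|x|)$.

**(A3)** $f$ and $g$ are $C^1$.

Continuity in the controls, uniformity of the bounds and (A3) ask more than [15] does.

We use the maximum norm for vectors, $\|\cdot\|$ for the supremum norm, and $|A|$ for Lebesgue measure. Put $\rho(u,u')=|\{t:u(t)\ne u'(t)\}|$. A feasible triple $(x^*,u^*,v^*)$ is a *local solution* of $P_1$ if it minimizes $J_1$ among feasible triples with $\rho(u,u^*)$ and $\|x-x^*\|$ small. We write $J_1^*=J_1(u^*,v^*)$.

Section 2 computes the response of the value function to needle variations. Section 3 contains the necessary conditions, the normality criterion and two examples.

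## 2. Sensitivity of the value function

We add to the follower's cost a multiple $\varepsilon$ of the leader's cost. For $y=(x,p,\varepsilon)\in\mathbb R^{2d+1}$ put

$$
h(t,y,u,v)=p\cdot\phi-G-\varepsilon F,\qquad H(t,y,u)=\max_{v\in W(t)}h(t,y,u,v),
$$

and let $V_\varepsilon(u)=\inf_v\,(J_2+\varepsilon J_1)(u,v)$. Thus $V_0=V$, and $H$ at $\varepsilon=0$ is the follower's Hamiltonian. The function $H$ is Lipschitz in $y$ on bounded sets, uniformly in $(t,u)$.

A relaxed control $\sigma$ is a measurable family of probability measures $\sigma_t$ on $W(t)$. We use the following standard facts [14, Chapters IV and VI]. Relaxed controls form a compact metrizable set in which ordinary controls are dense. Integrals $\iint\psi(t,v)\,\sigma_t(dv)\,dt$ of bounded Carathéodory functions are continuous in $\sigma$. Consequently $V_\varepsilon(u)$ is attained by some $\sigma$. If $x$ is its state and

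$$
-\dot p=\int\nabla_xh\,d\sigma_t,\qquad -p(T)=\nabla(g+\varepsilon f)(x(T)),\tag{1}
$$

then $\int h\,d\sigma_t=H$ a.e. along $y=(x,p,\varepsilon)$. We call these arcs $y$ *optimal extremals* and denote their set by $\mathcal E_\varepsilon(u)$.

**Theorem 2.1.** *Fix $\varepsilon$ and leader controls $u,w$. Let $u_A$ equal $w$ on a measurable set $A$ and $u$ elsewhere. As $|A|\to0$,*

$$
V_\varepsilon(u_A)-V_\varepsilon(u)=-\max_{y\in\mathcal E_\varepsilon(u)}\int_A[H(t,y,w)-H(t,y,u)]\,dt+o(|A|).
$$

The proof uses a compactness lemma.

**Lemma 2.2.** *Let $\varepsilon_k\to\varepsilon$, $\rho(u_k,u)\to0$ and $y_k\in\mathcal E_{\varepsilon_k}(u_k)$. Then $V_{\varepsilon_k}(u_k)\to V_\varepsilon(u)$, and a subsequence of $y_k$ converges uniformly to an element of $\mathcal E_\varepsilon(u)$. In particular, $\mathcal E_\varepsilon(u)$ is compact.*

*Proof.* By (A2) and Gronwall's inequality, the state, the solution of (1) and the costs depend continuously on $(\varepsilon,u,\sigma)$. The assertions follow because $\sigma$ ranges over a compact set. ∎

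*Proof of Theorem 2.1.* Let $(u',u'')$ be either $(u,u_A)$ or $(u_A,u)$. Take $y'=(x',p,\varepsilon)\in\mathcal E_\varepsilon(u')$, generated by $\sigma'$. Let $\sigma''$ equal $\sigma'$ off $A$, and on $A$ let it be a measurably chosen maximizer of $h(t,y'(t),u''(t),\cdot)$. The state $x''$ of $(u'',\sigma'')$ satisfies $\|x''-x'\|\le C|A|$.

Write $\bar h$ for the average of $h$ over the relaxed control, with $p(t)$ and $\varepsilon$ fixed. Integration by parts and (1) show that the cost of $(u'',\sigma'')$ minus that of $(u',\sigma')$ equals

$$
-\int_0^T\big[\bar h(x'',u'',\sigma'')-\bar h(x',u',\sigma')-\nabla_x\bar h(x',u',\sigma')(x''-x')\big]dt+o(|A|).
$$

On $A$ the integrand is $H(t,y',u'')-H(t,y',u')+O(|A|)$. Off $A$ it is bounded in absolute value by $C|A|\,\omega(t,C|A|)$. Here $\omega(t,\cdot)$ is a bounded modulus of continuity in $x$ for $\nabla_xh$ at $u(t)$, uniform in $v$ and in bounded $p$. By dominated convergence,

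$$
V_\varepsilon(u'')-V_\varepsilon(u')\le-\int_A[H(t,y',u'')-H(t,y',u')]\,dt+o(|A|),
$$

uniformly in $y'$. The first choice of $(u',u'')$ gives the upper estimate. The second gives the lower estimate, because by Lemma 2.2 the distance from $y'\in\mathcal E_\varepsilon(u_A)$ to $\mathcal E_\varepsilon(u)$ tends to zero uniformly. ∎

We next construct compact families of variations of a control $u^*$. Put

$$\Psi(t,y,w)=H(t,y,w)-H(t,y,u^*(t)).$$

The theorems of Lusin and Scorza-Dragoni give compact sets $E_l\subset I$ with $|I\setminus E_l|\to0$ such that $u^*$ is continuous on $E_l$ and $H$ is jointly continuous for $t\in E_l$. When section 3 assumes that derivatives of the Hamiltonian are continuous in $(y,u)$, we choose $E_l$ so that they too are jointly continuous for $t\in E_l$.

Let $E_l'$ be the set of $t\in E_l$ with $|E_l\cap[t,t+\delta]|>0$ for all $\delta>0$. It has full measure in $E_l$ and no isolated points. Hence we can choose triples $(l_j,\tau_j,w_j)$, with pairwise distinct $\tau_j\in E'_{l_j}$, such that $\{(\tau_j,w_j):l_j=l\}$ is dense in $E_l'\times U$ for every $l$. For small $s\ge0$ define

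$$
A_j(s)=\{t\in E_{l_j}:t\ge\tau_j,\ |E_{l_j}\cap[\tau_j,t]|\le s\},\qquad \tau_j(s)=\max A_j(s).
$$

Then $|A_j(s)|=s$, the function $\tau_j(\cdot)$ is right-continuous, and $\tau_j(0)=\tau_j$.

Given $k$, take $\bar\theta>0$ so small that $A_1(\bar\theta),\dots,A_k(\bar\theta)$ are disjoint. For $\theta\in[0,\bar\theta]^k$, let $u^\theta$ equal $w_j$ on $A_j(\theta_j)$ and $u^*$ elsewhere.

**Proposition 2.3.** *Let $\varepsilon>0$, and suppose that $\theta\in[0,\bar\theta)^k$ minimizes*

$$
\Phi_\varepsilon(\theta)=\frac{V_\varepsilon(u^\theta)-V_0(u^\theta)}{\varepsilon}+\sum_j\theta_j^2
$$

*over $[0,\bar\theta]^k$. Put $\Psi_j(y)=\Psi(\tau_j(\theta_j),y(\tau_j(\theta_j)),w_j)$. For every $\bar y\in\mathcal E_\varepsilon(u^\theta)$ there is a probability measure $\pi$ on $\mathcal E_0(u^\theta)$ such that*

$$
\int[\Psi_j(y)-\Psi_j(\bar y)]\,d\pi(y)\ge-2\varepsilon\theta_j,\qquad j=1,\dots,k.
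$$

*Proof.* Let $\alpha$ lie in the unit simplex. Passing from $\theta$ to $\theta+s\alpha$ replaces $u^*$ by $w_j$ on a subset of $E_{l_j}$ of measure $s\alpha_j$. This subset shrinks to $\tau_j(\theta_j)$ as $s\downarrow0$. By Theorem 2.1 and continuity on $E_{l_j}$, the right derivative of $V_\varepsilon(u^{\theta+s\alpha})$ at $s=0$ is $-\max_{\mathcal E_\varepsilon(u^\theta)}\sum\alpha_j\Psi_j$. The same holds for $V_0$. Minimality of $\theta$ therefore gives

$$
\max_{y\in\mathcal E_0(u^\theta)}\sum_j\alpha_j[\Psi_j(y)-\Psi_j(\bar y)+2\varepsilon\theta_j]\ge0
$$

for every $\alpha$. Apply the minimax theorem to the simplex and the compact convex set of probability measures on $\mathcal E_0(u^\theta)$. ∎

## 3. Necessary conditions for optimality

We begin with the calm case, in which a fixed $\varepsilon$ suffices.

**Definition 3.1** ([15]). A solution $(x^*,u^*,v^*)$ is *partially calm* with modulus $\mu$ if $J_1(u,v)+\mu(J_2(u,v)-V(u))\ge J_1^*$ for all controls $u,v$.

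The modulus can always be increased, so we take $\mu>0$.

**Theorem 3.2.** *Assume (A1)–(A3), and let $(x^*,u^*,v^*)$ be partially calm with modulus $\mu$. Put $H_1=p_1\cdot\phi-\mu G-F$, and let $p_1$ solve $-\dot p_1=\nabla_xH_1$, $-p_1(T)=\nabla(f+\mu g)(x^*(T))$ along this solution. Then there is a probability measure $\pi$ on $\mathcal E_0(u^*)$ such that, for a.e. $t$, the pair $(u^*(t),v^*(t))$ maximizes*

$$
H_1(t,x^*(t),u,v,p_1(t))-\mu\int H(t,y(t),u)\,d\pi(y)\quad\text{over }U\times W(t).
$$

*Proof.* Let $\varepsilon=1/\mu$. Calmness says that $V_\varepsilon(u)-V_0(u)\ge\varepsilon J_1^*$. Equality holds at $u^*$, where $v^*$ attains $V_\varepsilon$. Thus $\bar y=(x^*,\varepsilon p_1,\varepsilon)\in\mathcal E_\varepsilon(u^*)$, and $\theta=0$ minimizes $\Phi_\varepsilon$ for every $k$.

Let $\pi$ be a weak* cluster point of the measures from Proposition 2.3. Then $\Psi(t,\bar y(t),w)\le\int\Psi(t,y(t),w)\,d\pi$ at every $(\tau_j,w_j)$. By continuity this holds on every $E_l'\times U$. Finally, $\mu H(t,\bar y,u)=\max_vH_1$, and at $u=u^*(t)$ this maximum is attained by $v^*(t)$. ∎

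We now drop calmness. Let $(x^*,u^*,v^*)$ be a local solution, and let $y^*=(x^*,p^*,0)\in\mathcal E_0(u^*)$ be its extremal. Let $O=\{|x|<R,\ |p|<R,\ |\varepsilon|<\varepsilon_0\}$ be a box containing the values of all arcs of $\mathcal E_0(u^*)$. Gradients of Hamiltonians are taken in $y$. We use two hypotheses, the second of which implies the first.

**(B1)** $g\in C^2$. On $O$, the gradient $\nabla H$ exists, is continuous in $(y,u)$, and is Lipschitz in $y$ uniformly in $(t,u)$.

**(B2)** $g\in C^3$, and on $O$

$$
H(t,y,u)=H^0(t,y,u)-\tfrac12\sum_{i=1}^N\big(s_i(t,y)^+\big)^2,\qquad N\ge0.
$$

Here $H^0$ and $s_i$ are bounded and have bounded $y$-derivatives up to order three. The function $H^0$ and these derivatives are measurable in $t$ and continuous in $(y,u)$. The $s_i$ and their derivatives are continuous in $(t,y)$.

For smooth data and compact $U$, (B1) holds whenever $W(t)$ is convex, $\phi$ is affine in $v$, and $G$ is uniformly strongly convex in $v$. The maximizer of $h$ is then unique and Lipschitz in $y$.

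Hypothesis (B2) covers every smooth Hamiltonian, with arbitrary coupling of $u$ and $v$. For smooth data and compact $U$, it also covers the following class with control bounds:

- $W(t)=\prod_j[\underline v_j(t),\overline v_j(t)]$, with continuous bounds.
- $\phi=\phi_0(t,x,u)+\sum_j v_j\phi_j(t,x)$.
- Each of $F,G$ is a function of $(t,x,u)$ plus a sum of quadratic polynomials in the individual $v_j$. Their coefficients depend on $(t,x)$, and the leading ones in $G$ are positive.

Indeed, for $\eta>0$,

$$
\max_{\underline v\le v\le\overline v}\Big(\xi v-\frac{\eta v^2}2\Big)=\frac{\xi^2-((\xi-\eta\overline v)^+)^2-((\eta\underline v-\xi)^+)^2}{2\eta}.
$$

No convexity in $x$ is involved.

Under (B1), every maximizer $v$ of $h$ satisfies $\nabla_yh=\nabla H$, since $H-h\ge0$ vanishes at that point. Hence all maximizers give the same $\phi$, $F$ and $G$. An optimal extremal with values in $O$ is therefore generated by an ordinary control with the same costs. It solves

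$$
\dot y=\mathbb J\nabla H(t,y,u(t)),\qquad\text{where }\ \mathbb J(\xi_x,\xi_p,\xi_\varepsilon)=(\xi_p,-\xi_x,0),\tag{2}
$$

and so it is determined by $u$, $\varepsilon$ and $x(T)$.

A *Jacobi field* is a Lipschitz arc $e=(e_x,e_p,e_\varepsilon)$ such that

$$
\begin{gathered}
\dot e\in\mathbb J\,\partial^2H(t,y^*(t),u^*(t))\,e\ \text{ a.e.},\qquad e_x(0)=0,\\
e_p(T)+\nabla^2g(x^*(T))e_x(T)+e_\varepsilon\nabla f(x^*(T))=0.
\end{gathered}
$$

Here $\partial^2H$ is Clarke's generalized Jacobian of $\nabla H$. We call $y^*$ *conjugate* if there is a nonzero Jacobi field with $e_\varepsilon=0$.

Let $\mathcal K$ be the set of pairs $(r,e)$, with $\|e\|=1$ and $e_\varepsilon=0$, such that either

- $r>0$ and $y^*+re\in\mathcal E_0(u^*)$, or
- $r=0$ and $e$ is a Jacobi field.

For a function $\psi$, a point $y$ and a vector $e$, define

$$
\Delta_1\psi(y;r,e)=\frac{\psi(y+re)-\psi(y)}r,\qquad
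\Delta_2\psi(y;r,e)=\frac{\Delta_1\psi(y;r,e)-\nabla\psi(y)e}{r}.
$$

At $r=0$ these take the values $\nabla\psi(y)e$ and $\frac12\nabla^2\psi(y)[e,e]$. Given a function $q:I\to\mathbb R^{2d+1}$ and a finite measure $\nu$ on $\mathcal K$, set

$$
\Lambda_t\psi=\nabla\psi(y^*(t))\,q(t)+\int_{\mathcal K}\Delta_2\psi(y^*(t);r,e(t))\,d\nu(r,e)\tag{3}
$$

for $\psi$ continuous on $O$ and $C^2$ near $y^*(t)$. This is the Lévy–Khintchine form. The drift is $q$, the part of $\nu$ on $\{r=0\}$ is the diffusion, and $r^{-2}\nu$ on $\{r>0\}$ is the jump measure.

Under (B2), put $a=\mathbb J\nabla H^0$ and $b_i=\mathbb J\nabla s_i$, so that the right side of (2) is $a-\sum s_i^+b_i$. The *junction sets* are the closed sets $Z_i=\{t:s_i(t,y^*(t))=0\}$.

**Theorem 3.3 (main theorem).** *Assume (A1)–(A3) and (B2), and let $(x^*,u^*,v^*)$ be a local solution of $P_1$. Then there exist*

- *a number $\lambda\ge0$,*
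- *a right-continuous function $q=(q_x,q_p,-\lambda)$ of bounded variation, with an initial value $q(0-)$,*
- *a finite measure $\nu\ge0$ with compact support in $\mathcal K$, and*
- *finite measures $\kappa_i\ge0$ on $Z_i$,*

*such that $(q(0-),\nu,\kappa)\ne0$ and the following conditions hold.*

(a) *Maximum condition. For a.e. $t$, the value $u^*(t)$ maximizes $u\mapsto-\Lambda_tH^0(t,\cdot,u)$ over $U$.*

(b) *Transversality. We have $q_x(0-)=0$ and $\Lambda_T(p+\nabla g(x))=\lambda\nabla f(x^*(T))$.*

(c) *Adjoint equation. As measures on $I$,*

$$
dq=\Big(\Lambda_ta(t,\cdot,u^*(t))-\sum_i\ell_i(t)\Big)dt-\sum_ib_i(t,y^*(t))\,d\kappa_i .
$$

*Here $\ell_i\in L^1$, and $\ell_i(t)=\Lambda_t(s_i^+b_i)$ for a.e. $t\notin Z_i$. For a.e. $t\in Z_i$,*

$$
\ell_i(t)=\chi_i(t)\,b_i(t,y^*(t))\,\Lambda_ts_i+\int_{\mathcal K}\vartheta_i(t,r,e)\,\Delta_1s_i\,\Delta_1b_i\,d\nu,
$$

*where $\chi_i,\vartheta_i$ are measurable with values in $[0,1]$, and the quotients are evaluated at $(y^*(t);r,e(t))$.*

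If the $Z_i$ are null sets, (c) reads $dq=\Lambda_t(\mathbb J\nabla H)\,dt-\sum b_i\,d\kappa_i$. Suppose that, at each $t$, the vectors $b_i(t,y^*(t))$ with $t\in Z_i$ are linearly independent. Then (c) shows that $q$ and $\nu$ cannot both vanish. In the box-constrained class, this independence holds if $\underline v_j<\overline v_j$ and the $\phi_j$ are linearly independent.

Without conjugacy, a simpler rule holds under the weaker hypothesis.

**Theorem 3.4.** *Assume (A1)–(A3) and (B1). Let $(x^*,u^*,v^*)$ be a local solution such that $y^*$ is not conjugate. Then there exist $\lambda\ge0$, a Jacobi field $q$ with $q_\varepsilon=-\lambda$, and a measure $\nu\ge0$ on $\mathcal E'=\mathcal E_0(u^*)\setminus\{y^*\}$ with $\lambda+\nu(\mathcal E')=1$, such that for a.e. $t$ the value $u^*(t)$ maximizes over $U$*

$$
-\nabla H(t,y^*(t),u)\,q(t)+\int_{\mathcal E'}[H(t,y^*(t),u)-H(t,y(t),u)]\,d\nu(y).
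$$

*In particular, $\lambda=1$ if the follower's optimal trajectory for $u^*$ is unique.*

Both proofs rest on two lemmas, in which (B1) is assumed. Fix a compact box $O_1\subset O$ whose interior contains the values of all arcs of $\mathcal E_0(u^*)$. By Lemma 2.2, the arcs of $\mathcal E_\varepsilon(u)$ stay in $O_1$ when $|\varepsilon|$ and $\rho(u,u^*)$ are small.

We are free to add $M|x-x^*(T)|_2^2$ to $f$, where $|\cdot|_2$ is the Euclidean norm. This changes neither $H$, nor $\mathcal E_0$, nor $\nabla f(x^*(T))$, and so it does not affect either conclusion.

**Lemma 3.5.** *After such a change of $f$, there exist positive $\varepsilon_k\to0$, controls $u_k$ with $\rho(u_k,u^*)\to0$, arcs $y_k\in\mathcal E_{\varepsilon_k}(u_k)$ converging uniformly to $y^*$, and probability measures $\pi_k$ on $\mathcal E_0(u_k)$ with the following property. Every $(t,w)\in E_l'\times U$ is the limit of points $(t_k,\hat w_k)\in E_l\times U$ such that, for large $k$,*

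$$
\int[\Psi(t_k,y(t_k),\hat w_k)-\Psi(t_k,y_k(t_k),\hat w_k)]\,d\pi_k(y)\ge-\varepsilon_k/k.\tag{4}
$$

*Proof.* For $u$ near $u^*$ and $y\in\mathcal E_0(u)$, equation (2) and Gronwall's inequality give

$$\|y-y^*\|\le C\big(|x(T)-x^*(T)|+\rho(u,u^*)\big).$$

The cost $J_1$ is bounded and the solution is locally optimal. Hence we can choose $\delta>0$ and $M$ so that the modified cost satisfies

$$
J_1(u,\sigma)\ge J_1^*+|x(T)-x^*(T)|^2\tag{5}
$$

whenever $\rho(u,u^*)\le\delta$ and $\sigma$ is optimal for $P_2(u)$. Relaxed responses are included, since they can be replaced by ordinary ones.

Fix $k$ and take $k\bar\theta\le\delta$. By Lemma 2.2, $\Phi_\varepsilon$ has a minimizer $\theta^\varepsilon$. Let $\sigma^\varepsilon$ attain $V_\varepsilon$ at $u=u^{\theta^\varepsilon}$. Then

$$
J_1(u,\sigma^\varepsilon)+\frac{J_2(u,\sigma^\varepsilon)-V_0(u)}{\varepsilon}+\sum_j(\theta_j^\varepsilon)^2\le\Phi_\varepsilon(0)\le J_1^*.
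$$

Let $(\theta,\sigma)$ be a cluster point as $\varepsilon\downarrow0$. The inequality shows that $\sigma$ is optimal for $P_2(u^\theta)$ and that $J_1(u^\theta,\sigma)+\sum\theta_j^2\le J_1^*$. By (5), $\theta=0$ and $x(T)=x^*(T)$. Thus $\theta^\varepsilon\to0$, and the extremals of $\sigma^\varepsilon$ converge to $y^*$.

Choose $\varepsilon_k<1/k$ so small that $\theta=\theta^{\varepsilon_k}$ lies in $[0,\bar\theta)^k$ and that $2\sum\theta_j$, $\max_j|\tau_j(\theta_j)-\tau_j|$ and $\|y_k-y^*\|$ are all below $1/k$. Here $y_k$ is the extremal of $\sigma^{\varepsilon_k}$. Put $u_k=u^\theta$, and take $\pi_k$ from Proposition 2.3.

Given $(t,w)$, choose $j\le k$ with $l_j=l$ and $(\tau_j,w_j)$ nearest to $(t,w)$. Then $t_k=\tau_j(\theta_j)$ and $\hat w_k=w_j$ have the required properties. ∎

**Lemma 3.6.** *Let $\rho(u_k,u^*)\to0$. Let $y_k\in\mathcal E_{\varepsilon_k}(u_k)$ and $y_k'\in\mathcal E_0(u_k)$ be distinct and converge uniformly to $y^*$. Then a subsequence of $e_k=(y_k'-y_k)/\|y_k'-y_k\|$ converges uniformly to a Jacobi field of norm one.*

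*Proof.* By (2) and (B1), the $e_k$ have a common Lipschitz constant. Along a subsequence, $e_k\to e$ uniformly and $\dot e_k\rightharpoonup\dot e$ in $L^2$. We may also assume that, for a.e. $t$, $u_k(t)=u^*(t)$ for all large $k$.

By the mean value theorem and the upper semicontinuity of generalized Jacobians [4, section 2.6], the distance from $\dot e_k(t)$ to $\mathbb J\partial^2H(t,y^*(t),u^*(t))e(t)$ tends to zero a.e. This set is compact and convex, so Mazur's lemma gives the differential inclusion. The boundary conditions follow by subtracting those of $y_k$ from those of $y_k'$ and dividing by $\|y_k'-y_k\|$. ∎

*Proof of Theorem 3.3.* Take the sequences of Lemma 3.5. All points at which functions are evaluated lie in $O_1$. After multiplying by a cutoff, we may treat these functions as defined on $\mathbb R^{2d+1}$.

*Step 1: normalization.* To each $y\in\mathcal E_0(u_k)$ associate $r=\|y-y_k\|\ge\varepsilon_k$ and $e=(y-y_k)/r$. By (2), the arcs $e$ have a common Lipschitz constant. So all pairs $(r,e)$ lie in one compact set $Q\subset[0,\infty)\times\{e:\|e\|=1\}$.

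For a constant $c_k>0$, define

$$
\lambda_k=\frac{\varepsilon_k}{c_k},\qquad q_k=\frac1{c_k}\int(y-y_k)\,d\pi_k,\qquad
\Lambda_t^k\psi=\frac1{c_k}\int[\psi(y(t))-\psi(y_k(t))]\,d\pi_k .
$$

Let $\nu_k$ be the image on $Q$ of the measure $r^2\pi_k/c_k$. The last component of $q_k$ is $-\lambda_k$, and for $\psi$ differentiable at $y_k(t)$ we have the identity

$$
\Lambda^k_t\psi=\nabla\psi(y_k(t))q_k(t)+\int_Q\Delta_2\psi(y_k(t);r,e(t))\,d\nu_k.\tag{6}
$$

Let $\chi_i^k(t)$ be $1$ if $s_i(t,y_k(t))>0$ and $0$ otherwise. Convexity of $s\mapsto s^+$ gives

$$
\beta_i^k(t):=\Lambda_t^ks_i^+-\chi_i^k(t)\,\Lambda_t^ks_i\ge0.
$$

All of $q_k,\nu_k,\beta_i^k$ are proportional to $1/c_k$, and $q_k(0)\neq0$. We can therefore choose $c_k$ so that

$$
|q_k(0)|+\nu_k(Q)+\sum_i\int_0^T\beta_i^k\,dt=1.\tag{7}
$$

*Step 2: compactness.* By (2),

$$
\dot q_k=\Lambda_t^ka(t,\cdot,u_k(t))-\sum_i\Lambda_t^k(s_i^+b_i).\tag{8}
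$$

Write $\Delta_1s_i^+=\vartheta_i^k\Delta_1s_i$ at $(y_k(t);r,e(t))$, with a Borel function $\vartheta_i^k(t,r,e)\in[0,1]$. Expanding the increment of a product gives

$$
\Lambda_t^k(s_i^+b_i)=s_i^+\,\Lambda_t^kb_i+b_i\,(\chi_i^k\Lambda_t^ks_i+\beta_i^k)+\int_Q\vartheta_i^k\,\Delta_1s_i\,\Delta_1b_i\,d\nu_k,\tag{9}
$$

where the coefficients $s_i^+$ and $b_i$ are evaluated at $(t,y_k(t))$. The functions $a,b_i,s_i$ have bounded $C^2$ norms in $y$. Hence (6)–(9) imply $|\dot q_k|\le C(1+|q_k|+\sum\beta_i^k)$. By Gronwall's inequality and (7), the $q_k$ are uniformly bounded, and

$$
|\dot q_k|\le C\Big(1+\sum_i\beta_i^k\Big).\tag{10}
$$

Pass to a subsequence along which $q_k(0)\to q(0-)$, $\lambda_k\to\lambda$, and the following weak* limits exist:

$$
\nu_k\to\nu,\quad \beta_i^k\,dt\to\beta_i,\quad \dot q_k\,dt\to dq,\quad \chi_i^k\to\chi_i,\quad
\vartheta_i^k\,dt\otimes\nu_k\to\vartheta_i\,dt\otimes\nu .
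$$

The last limit has this form, with $0\le\vartheta_i\le1$, because it is dominated by $dt\otimes\nu$. Put $q(t)=q(0-)+dq([0,t])$, and let $\kappa_i$ be the restriction of $\beta_i$ to $Z_i$. Then $q_k(T)\to q(T)$. By (10), also $q_k(t_k)\to q(t)$ whenever $t_k\to t$ and $t$ is not an atom of $\sum\beta_i$.

The measure $\nu$ is carried by $\mathcal K$. First, $\int e_\varepsilon^2\,d\nu_k=\lambda_k\varepsilon_k\to0$, so $e_\varepsilon=0$ on the support of $\nu$. Second, every $(r,e)$ in that support is a limit of points in the supports of the $\nu_k$. If $r>0$, Lemma 2.2 gives $y^*+re\in\mathcal E_0(u^*)$. If $r=0$, Lemma 3.6 shows that $e$ is a Jacobi field.

*Step 3: conditions (a) and (b).* Suppose that $t_k\to t$ and $q_k(t_k)\to q(t)$. Suppose also that continuous functions $\psi_k$ converge to $\psi$ uniformly, and in $C^2$ near $y^*(t)$. Then the integrands in (6) converge uniformly on $Q$: use Taylor's formula for small $r$ and the definition of $\Delta_2$ for the remaining $r$. Hence

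$$
\Lambda_{t_k}^k\psi_k\to\Lambda_t\psi.\tag{11}
$$

Since the $s_i$ do not depend on $u$, we have $\Psi(t,y,w)=H^0(t,y,w)-H^0(t,y,u^*(t))$. Let $t\in E_l'$ not be an atom of $\sum\beta_i$, and let $w\in U$. By the choice of $E_l$, (11) applies to $\psi_k=\Psi(t_k,\cdot,\hat w_k)$. Dividing (4) by $c_k$ gives $\Lambda^k_{t_k}\psi_k\ge-\lambda_k/k$. Thus $\Lambda_t\Psi(t,\cdot,w)\ge0$, which proves (a).

All extremals start at $x_0$, so $q_x(0-)=0$. The terminal condition in (1) gives $\Lambda_T^k(p+\nabla g(x))=\lambda_k\nabla f(x_k(T))$. Now (11) proves (b).

*Step 4: condition (c).* By (11), dominated convergence and $\rho(u_k,u^*)\to0$, the functions $\Lambda_t^ka(t,\cdot,u_k(t))$, $\Lambda_t^kb_i$ and $\Lambda_t^ks_i$ converge in $L^1$ to their counterparts for $\Lambda_t$ and $u^*$. The functions $s_i^+$, $b_i$, $\Delta_1s_i$ and $\Delta_1b_i$ in (9) converge uniformly to continuous limits. Therefore $\Lambda_t^k(s_i^+b_i)\,dt$ converges weak* to

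$$
\Big(s_i^+\Lambda_tb_i+\chi_ib_i\Lambda_ts_i+\int\vartheta_i\,\Delta_1s_i\,\Delta_1b_i\,d\nu\Big)dt+b_i\,d\beta_i .
$$

On $Z_i$ the first term vanishes, and this measure is $\ell_i\,dt+b_i\,d\kappa_i$, with $\ell_i$ as stated.

For $t$ in a compact subset of $I\setminus Z_i$, the function $s_i(t,\cdot)$ has constant sign on a ball of fixed radius about $y^*(t)$. There, by (6) and (11), $\Lambda_t^k(s_i^+b_i)$ converges boundedly a.e. to $\Lambda_t(s_i^+b_i)$. This identifies the limit measure on the relatively open set $I\setminus Z_i$. Its density is integrable because the measure is finite. Passing to the limit in (8) proves (c).

*Step 5: nontriviality.* From (7),

$$|q(0-)|+\nu(Q)+\sum_i\beta_i(I)=1.$$

Suppose that $\nu=0$. For $t$ in a compact subset of $I\setminus Z_i$ and large $k$, the function $s_i^+-\chi_i^k(t)s_i$ vanishes on a ball of fixed radius about $y_k(t)$. By (6), $\beta_i^k(t)\le C\nu_k(Q)\to0$ there. Thus $\beta_i=\kappa_i$, and $(q(0-),\kappa)\ne0$. ∎

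*Proof of Theorem 3.4.* By Lemma 3.6 and nonconjugacy, there is $\delta>0$ such that, whenever $\rho(u,u^*)\le\delta$, at most one element of $\mathcal E_0(u)$ lies within distance $\delta$ of $y^*$.

Take the sequences of Lemma 3.5. Let $y_k'$ be that element for $u_k$, and put $\alpha_k=\pi_k(\{y_k'\})$. If there is no such element, put $y_k'=y_k$ and $\alpha_k=0$. Lemma 2.2 gives $y_k'\to y^*$. Moreover $\|y_k'-y_k\|\le C\varepsilon_k$, since otherwise Lemma 3.6 would produce a unit Jacobi field with $e_\varepsilon=0$.

Let $\pi_k'=\pi_k-\alpha_k\delta_{y_k'}$ and $c_k=\varepsilon_k+1-\alpha_k$. Along a subsequence, Lemmas 2.2 and 3.6 give

$$
\varepsilon_k/c_k\to\lambda,\qquad \pi_k'/c_k\to\nu,\qquad \alpha_k(y_k'-y_k)/c_k\to q,
$$

where $q$ is a Jacobi field and $\nu$ is carried by $\mathcal E'$. Clearly $\lambda+\nu(\mathcal E')=1$. Since $(1-\alpha_k)\varepsilon_k/c_k\le\varepsilon_k$, we have $q_\varepsilon=-\lambda$.

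Divide (4) by $c_k$ and use the joint continuity of $H$ and $\nabla H$ for $t\in E_l$. In the limit,

$$
\nabla\Psi(t,y^*(t),w)\,q(t)+\int[\Psi(t,y(t),w)-\Psi(t,y^*(t),w)]\,d\nu\ge0
$$

on every $E_l'\times U$. This is the assertion. ∎

We next give a condition for $\lambda>0$ in Theorem 3.3 that allows both conjugacy and multiple responses. Assume (B2), and suppose that all $Z_i$ are empty. Let $z^*=x^*(T)$, and let $\mathcal S$ be the set of terminal states of the arcs in $\mathcal E_0(u^*)$.

For $z\in\mathcal S$ or $z$ near $z^*$, let $Y(t;z)$ solve (2) with $u=u^*$ and $Y(T;z)=(z,-\nabla g(z),0)$. It is $C^2$ in $z$ near $z^*$. Let $X(z)$ be the state component of $Y(0;z)$, and put $\mathcal N=\ker\nabla X(z^*)$. The Jacobi fields with $e_\varepsilon=0$ are exactly the arcs $\nabla_zY(\cdot;z^*)\xi$ with $\xi\in\mathcal N$.

Let $\mathcal C$ be the convex cone generated by the functions

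$$
z\mapsto-\int_0^T\Psi(t,Y(t;z),w(t))\,dt,\qquad w\in L^2(I,U).
$$

These describe the first-order changes that the leader can make to the follower's cost.

**Proposition 3.7.** *In this setting, suppose that*

(i) *for every $\xi\in\mathcal N\setminus\{0\}$, some $\psi\in\mathcal C$ satisfies $\nabla\psi(z^*)\xi>0$;*

(ii) *for some $\psi\in\mathcal C$ and $\zeta\in\mathbb R^d$, the function $\Theta=\psi+\zeta\cdot X$ has $\nabla\Theta(z^*)=0$, has a Hessian at $z^*$ that is positive definite on $\mathcal N$, and satisfies $\Theta>\Theta(z^*)$ on $\mathcal S\setminus\{z^*\}$.*

*Then every multiplier in Theorem 3.3 has $\lambda>0$.*

*Proof.* Suppose that $\lambda=0$. For functions $\varphi$ of $z$, put

$$
L\varphi=\nabla\varphi(z^*)q_x(T)+\int\Delta_2\varphi(z^*;r,e_x(T))\,d\nu,
$$

and let $\tilde q(t)=LY(t;\cdot)$. For $(r,e)\in\mathcal K$ we have $Y(t;z^*+re_x(T))=y^*(t)+re(t)$ if $r>0$, and $\nabla_zY(t;z^*)e_x(T)=e(t)$ if $r=0$. By the chain rule, $L(\psi\circ Y(t;\cdot))$ is therefore given by (3) with $\tilde q$ in place of $q$.

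Applying $L$ to the integral form of (2) and to the terminal condition shows that $\tilde q$ satisfies the linear equation (c) and the terminal relation in (b). Also $\tilde q_x(T)=q_x(T)$ and $\tilde q_\varepsilon=0$. Hence $\tilde q=q$.

Conditions (a) and (b) now give $L\psi\le0$ for $\psi\in\mathcal C$, and $LX=0$. Thus $0\ge L\Theta=\int\Delta_2\Theta\,d\nu$. By (ii) the integrand is positive on $\mathcal K$, so $\nu=0$. Then $LX=0$ means that $q_x(T)\in\mathcal N$, and (i) forces $q_x(T)=0$. Hence $q=0$, contradicting nontriviality. ∎

The first example shows that the form (3) cannot be reduced.

**Example 1.** Choose any compact $S\subset[-1,1]$ containing $0$, any finite measure $\nu_0\ge0$ on $S$, and any $c\in\mathbb R$. Define

$$
L\varphi=c\,\varphi'(0)+\int_S\frac{\varphi(z)-\varphi(0)-z\varphi'(0)}{z^2}\,d\nu_0(z),
$$

where the integrand is $\frac12\varphi''(0)$ at $z=0$. We construct a problem whose only multiplier, up to a positive factor, is $L$.

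Take a smooth $\omega\ge0$ with zero set $S$, with $\omega''(0)=0$, and with $\omega\to\infty$ at infinity. Put $\gamma=\sin+\cos$. Let $d=n=m=T=1$, $x_0=0$, $U=[-1,1]$, $W=[-M,M]$, and

$$
\phi=v,\qquad G=\tfrac12v^2+u\gamma(x),\qquad g=\omega(x)-\tfrac12x^2,
$$

$$
F=u\,L_z[\gamma(x+tz)],\qquad f=L_z[\omega(x+z)],
$$

where $L_z$ acts in the variable $z$. Then

$$
J_2(u,v)=\tfrac12\int_0^1(v-x(1))^2dt+\omega(x(1))+\int_0^1u\gamma(x)\,dt .
$$

Comparison with $v=0$ shows that every optimal response has $\omega(x(1))<3$. The follower's maximum principle then gives $|v|\le|p|\le C$, with $C$ independent of $M$. Fix $M\ge C+2$.

If $v$ is an optimal response to $u$, then $z\mapsto J_2(u,v+z)$ is minimized over $[-1,1]$ at $z=0$. Consequently

$$
J_1(u,v)=L_z[J_2(u,v+z)]\ge0 .
$$

The optimal responses to $u=0$ are the constants $v\in S$, and $J_1(0,0)=L\omega=0$. So $(x^*,u^*,v^*)=0$ is a global solution.

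Hypothesis (B2) holds with $R=2$, $N=0$ and

$$H=\tfrac12p^2-u\gamma(x)-\varepsilon u\,L_z[\gamma(x+tz)].$$

The set $\mathcal K$ consists of the pairs $(|z|,\operatorname{sgn}(z)(t,1,0))$ with $z\in S\setminus\{0\}$ and the two pairs $(0,\pm(t,1,0))$. The last two give the same $\Delta_2$, and we identify them.

Consider any multiplier. By (b) and (c), $q=(c't,c',-\lambda)$ for some $c'$. Let $\nu'$ be the image of $\nu$ under $(r,e)\mapsto re_p$, and let $L'$ be the operator built from $(c',\nu')$ in the same way as $L$. Since $H$ is affine in $u$ and $u^*$ is interior, (a) says that

$$
L'_z[\gamma(tz)]=\lambda\,L_z[\gamma(tz)],\qquad 0\le t\le1.
$$

No Taylor coefficient of $\gamma$ vanishes. Hence $c'=\lambda c$, and $\nu'$ and $\lambda\nu_0$ have the same moments. Thus $\nu'=\lambda\nu_0$, and nontriviality gives $\lambda>0$.

In this problem, the conclusion of [15, Theorem 3.3] forces $p_1=0$ and

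$$L_z[\gamma(tz)]=\mu\int_S(\gamma(tz)-\gamma(0))\,d\pi(z)$$

for some $\mu\ge0$ and some probability measure $\pi$. The same moment argument then gives $\nu_0=\mu z^2\pi$. So that conclusion fails whenever $\nu_0(\{0\})>0$ or $\int_{S\setminus\{0\}}z^{-2}d\nu_0=\infty$.

For $S=\{0\}$, $c=0$ and $\nu_0=\delta_0$, the multiplier is a pure diffusion. For $S=[-1,1]$ and $\nu_0=dz$, its jump measure $z^{-2}dz$ is infinite. In that case $L$ is not a finite measure plus finitely many derivatives at $0$, which is the shape of the multipliers produced by the combined approaches [8, 17].

The second example shows that Theorem 3.3 can reject a conjugate candidate.

**Example 2.** Keep the follower of Example 1, with $S=\{0\}$ and $\omega(z)=z^4$, but take $F=t^2u$ and $f=0$. At the feasible point $(x,u,v)=0$, condition (a) becomes

$$
c't-\tfrac12\nu'(\{0\})\,t^2=\lambda t^2,\qquad 0\le t\le1.
$$

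Since $\lambda$ and $\nu'$ are nonnegative, all multipliers vanish. The point is therefore not a local solution. The Fritz John conditions for the value function reformulation cannot detect this, because they hold at every feasible point.
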